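# A Short Proof of the Convergence Rates of Multivariate Flat-Top Kernel Density Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flat-top kernel estimation of a continuous multivariate density from an i.i.d. sample is considered. Politis and Romano (1999) gave rates for the bias and mean squared error when the characteristic function is integrable against a power weight, decays exponentially, or has compact support. These rates are derived here from one finite-sample lemma, without the sample characteristic function, an asymptotic variance formula, or a partition of the frequency space. The proof covers any norm, and any kernel whose Fourier transform is real, even, square integrable, at most one in modulus, and equal to one on the unit ball. One intermediate bias rate, originally stated for $h\sim A/\log N$, is shown to require a further condition on $h$. It is proved under that condition, which holds for $h=A/\log N$.

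*AMS subject classifications:* primary 62G07; secondary 62H12.

*Key words and phrases:* bias; characteristic function; flat-top kernel; mean squared error; Parseval's identity; rate of convergence.

## 1. INTRODUCTION

Let $X_1,\dots,X_N$ be an i.i.d. sample from a continuous density $f$ on $R^d$, and let $\phi(s)=\int e^{i(s\cdot x)}f(x)\,dx$ be the characteristic function. Given a real kernel $\Omega$ and a bandwidth $h>0$, the value $f(x)$ is estimated by

$$\hat f(x)=\frac1N\sum_{j=1}^N\Lambda(x-X_j),\qquad \Lambda(x)=h^{-d}\,\Omega(x/h).\tag{1}$$

We write $Bias(\hat f(x))=E\hat f(x)-f(x)$. The mean squared error (MSE) is the squared bias plus the variance.

The Fourier analysis of (1) goes back to Parzen (1962) and to Watson and Leadbetter (1963). Kernels whose transform is an indicator function were studied by Davis (1977) and by Ibragimov and Khas'minskii (1982), and univariate superkernels by Devroye (1992). Politis and Romano (1999) treated a general multivariate family of "flat-top" kernels, whose transforms equal one near the origin. Their main result is a set of three theorems giving the bias and MSE under three conditions on the decay of $\phi$.

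Two other papers are close to the present one. For $d=1$ and the sinc kernel, Hjort and Ushakov (1999, Lemma 5) bound the maximal MSE in terms of the tail integral and the total integral of $|\phi|$. They do so by integrating the covariance of the sample characteristic function over two frequency variables. For products of sinc kernels, Ho and Walker (2021, Theorem 1) give finite-sample bias and variance bounds under decay conditions of product form. Neither result covers the general flat-top family, for which the original proof is the only one we know.

Our purpose is to simplify that proof. We work with a single summand of (1). Its mean is an inner product of two square-integrable functions, and its second moment is at most $\sup f\cdot\int\Lambda^2$. This gives an inequality of the Hjort–Ushakov type for the whole family, and each theorem then follows from one estimate of a tail integral.

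The tools are standard, and the gain comes from the steps that are removed. The second-moment bound is the textbook one; see Tsybakov (2009, Proposition 1.1). The reduction of the bias to a tail integral, and the estimate of that integral in Theorem 1, are kept from Politis and Romano (1999).

Section 2 gives the definitions and the theorems. Section 3 compares the argument with earlier ones and explains the correction needed in one of the original statements. The proofs are in Section 4.

## 2. FLAT-TOP KERNELS AND THEIR RATES OF CONVERGENCE

Fix any norm $\|\cdot\|$ on $R^d$. Throughout, $\omega$ is a real, even, measurable function such that

$$\omega(s)=1\ \text{ for }\|s\|\le1,\qquad |\omega|\le1,\qquad \int\omega^2(s)\,ds<\infty.\tag{2}$$

The kernel $\Omega$ is the inverse Fourier transform of $\omega$ in $L^2$. It is real, and $V=\int\Omega^2(x)\,dx$ is finite. The transform of $\Lambda$ is $\lambda(s)=\omega(hs)$. Any Borel version of $\Omega$ may be used: since the observations have a density, two versions give almost surely the same $\hat f(x)$ for each $x$.

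The kernels $\Lambda_c$ of Politis and Romano, $1\le c\le\infty$, all satisfy (2). For them the norm is an $l_p$ norm, $\omega(s)=0$ for $\|s\|>c$, and $\omega$ is continuous unless $c=1$. These additional properties will not be used.

The three smoothness conditions are the following, with the same norm as in (2).

*Condition $C_1$.* $\int\|s\|^r|\phi(s)|\,ds<\infty$ for some $r>0$.

*Condition $C_2$.* $|\phi(s)|\le Be^{-K\|s\|}$ for all $s$, for some $B,K>0$.

*Condition $C_3$.* $\phi(s)=0$ whenever $\|s\|\ge B$, for some $B>0$.

Since $|\phi|\le1$, each condition makes $\phi$ integrable. Below, $a_N\sim b_N$ means $a_N/b_N\to1$.

**THEOREM 1.** *Under (2) and Condition $C_1$,*

$$\sup_x|Bias(\hat f(x))|=o(h^r)\qquad\text{as }h\to0.$$

*If $h\sim AN^{-1/(2r+d)}$ with $A>0$, then $\sup_x MSE(\hat f(x))=O(N^{-2r/(2r+d)})$.*

**THEOREM 2.** *Under (2) and Condition $C_2$,*

$$\sup_x|Bias(\hat f(x))|=O(h^{1-d}e^{-K/h})\qquad\text{as }h\to0.$$

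*If $h\sim A/\log N$ with $0<A<2K$, then*

$$\sup_x|Bias(\hat f(x))|=o(N^{-1/2}),\qquad \sup_x MSE(\hat f(x))=O\!\left(\frac{(\log N)^d}{N}\right).$$

*If in addition*

$$\frac{\log N}{A}-\frac1h\quad\text{is bounded above,}\tag{3}$$

*as it is for $h=A/\log N$, then*

$$\sup_x|Bias(\hat f(x))|=O\!\left(\frac{(\log N)^{d-1}}{N^{K/A}}\right).\tag{4}$$

**THEOREM 3.** *Under (2) and Condition $C_3$, let $h$ be fixed with $0<h\le1/B$. Then $Bias(\hat f(x))=0$ for every $x$, and $\sup_x MSE(\hat f(x))=O(1/N)$.*

*Remark 1.* The original theorems bound the MSE at a fixed point where $f(x)>0$. The bounds above are uniform over $R^d$ and need no positivity.

*Remark 2.* The original Theorem 2 states (4) without (3). If its bandwidth is read as $h=A/\log N$, then (3) is automatic. If $\sim$ has its usual meaning, then (4) is false without (3), as Section 3.2 shows. Every other assertion of the three original theorems is contained in Theorems 1–3 with no added hypothesis.

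## 3. DISCUSSION AND COMMENTS

### 3.1. *Comparison with Earlier Proofs*

Three parts of the original argument are no longer needed.

(a) *The sample characteristic function.* Politis and Romano write $\hat f$ as a Fourier integral of the sample characteristic function and take the expectation under the integral sign. Fubini's theorem permits this when $\omega$ is integrable. For $c=\infty$ their assumptions also allow nonintegrable $\omega$, for instance one with tails $(\sin s)/s$ in dimension one, and a further argument is then required. One application of Parseval's identity covers all cases.

(b) *The variance asymptotics.* The original proof quotes an expansion of the variance at a continuity point with $f(x)>0$, valid as $h\to0$ and $Nh^d\to\infty$. It uses a separate formula for fixed $h$. The theorems require only an upper bound, and one inequality provides it for all $x$, $h$ and $N$. The same inequality replaces the double Fourier integral of Hjort and Ushakov.

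(c) *The partition into cones.* The original proof of Theorem 2 splits the exterior of a cube into $2d$ pieces and slices each piece. It is written out for $p=\infty$. Other values of $p$ are left to analogy or to the equivalence of norms, which can alter the constant $K$ appearing in the conclusion. We use only the fact that the volume of a ball is proportional to the $d$th power of its radius. This treats all norms together and preserves $K$.

The tail estimate that remains is itself a special case of the theorems. Indeed, if $\phi\ge0$ and $\omega$ is the indicator of the unit ball, then by (9) below the absolute bias at the origin equals $(2\pi)^{-d}\int_{\|s\|>1/h}|\phi(s)|\,ds$.

### 3.2. *The Bandwidth in Theorem 2*

The bias bound in Theorem 2 is exponential in $1/h$, so asymptotically equivalent bandwidths can give biases of different orders.

**PROPOSITION 1.** *Let the norm be Euclidean, let $\omega$ be the indicator of the unit ball, and let $f$ be the multivariate Cauchy density with $\phi(s)=e^{-K\|s\|}$. Then $|Bias(\hat f(0))|$ has exact order $h^{1-d}e^{-K/h}$ as $h\to0$. For this density and kernel, and for $h\sim A/\log N$ with $0<A<2K$, the rate (4) holds if and only if (3) does.*

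For example, $1/h=(\log N)/A-\sqrt{\log N}$, for large $N$, gives $h\sim A/\log N$ but violates (4). The $o(N^{-1/2})$ bias bound and the MSE rate are unaffected.

## 4. TECHNICAL PROOFS

Write $\mathcal Fu(s)=\int e^{i(s\cdot y)}u(y)\,dy$. We use two classical facts; see Stein and Weiss (1971, Chapter I). First, if the continuous density $f$ has an integrable transform $\phi$, then

$$f(x)=\frac1{(2\pi)^d}\int\phi(s)e^{-i(s\cdot x)}\,ds\qquad\text{for every }x.\tag{5}$$

Second, $\mathcal F$ extends from $L^1\cap L^2$ to a bijection of $L^2$ satisfying Parseval's identity, $\int u\bar w=(2\pi)^{-d}\int\mathcal Fu\,\overline{\mathcal Fw}$.

For $t\ge0$ put

$$T(t)=\frac1{(2\pi)^d}\int_{\|s\|>t}|\phi(s)|\,ds.\tag{6}$$

**LEMMA 1.** *Assume (2) and let $\phi$ be integrable. For all $x\in R^d$, $h>0$ and $N\ge1$,*

$$|Bias(\hat f(x))|\le2T(1/h),\qquad Var(\hat f(x))\le\frac{T(0)V}{Nh^d}.\tag{7}$$

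*Proof.* By (5), $0\le f\le T(0)$. The summands of (1) are i.i.d., so

$$N\,Var(\hat f(x))\le\int\Lambda^2(x-y)f(y)\,dy\le T(0)\int\Lambda^2(y)\,dy=T(0)Vh^{-d}.\tag{8}$$

Being bounded and integrable, $f$ lies in $L^2$. So does $y\mapsto\Lambda(x-y)$, whose transform is $e^{i(s\cdot x)}\lambda(s)$ because $\lambda$ is even. The inner product of these two functions is $E\hat f(x)$. Applying Parseval's identity and subtracting (5) gives

$$Bias(\hat f(x))=\frac1{(2\pi)^d}\int(\lambda(s)-1)\,\phi(s)\,e^{-i(s\cdot x)}\,ds.\tag{9}$$

By (2), $|\lambda(s)-1|$ is zero for $\|s\|\le1/h$ and at most $2$ elsewhere. Q.E.D.

*Proof of Theorem 1.* The tail of a convergent integral tends to zero, so

$$t^r\,T(t)\le\frac1{(2\pi)^d}\int_{\|s\|>t}\|s\|^r|\phi(s)|\,ds\longrightarrow0\qquad\text{as }t\to\infty.$$

By (7), the bias is $o(h^r)$ and the MSE is $o(h^{2r})+O(1/(Nh^d))$, uniformly in $x$. For $h\sim AN^{-1/(2r+d)}$, both terms are $O(N^{-2r/(2r+d)})$. Q.E.D.

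*Proof of Theorem 2.* The ball $\{\|s\|\le\rho\}$ has volume $v\rho^d$, where $v$ is the volume of the unit ball. Hence $s\mapsto\|s\|$ carries Lebesgue measure to the measure with density $vd\,\rho^{d-1}$ on $(0,\infty)$. For $t\ge1$, Condition $C_2$ and the substitution $\rho=t+u$ give

$$T(t)\le\frac{Bvd}{(2\pi)^d}\,e^{-Kt}\int_0^\infty(t+u)^{d-1}e^{-Ku}\,du=O(t^{d-1}e^{-Kt}),\tag{10}$$

since $t+u\le t(1+u)$. By (7), the bias is $O(h^{1-d}e^{-K/h})$, uniformly in $x$.

If $h\sim A/\log N$, then $h^{1-d}e^{-K/h}=N^{-K/A+o(1)}$, which is $o(N^{-1/2})$ because $A<2K$. By (7), the MSE is therefore $o(1/N)+O((\log N)^d/N)$, uniformly in $x$. Under (3) we also have $e^{-K/h}=O(N^{-K/A})$, which gives (4). Q.E.D.

*Proof of Theorem 3.* Since $1/h\ge B$, we have $T(1/h)=0$. Both claims follow from (7). Q.E.D.

This completes the proof of the three theorems. The last argument serves only to show that (3) cannot be dropped.

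*Proof of Proposition 1.* By (9), $Bias(\hat f(0))=-T(1/h)$. The inequality in (10) is now an equality with $B=1$, and the integral in it is at least $t^{d-1}/K$. This gives the exact order. When $h\sim A/\log N$, the ratio of $|Bias(\hat f(0))|$ to $(\log N)^{d-1}N^{-K/A}$ therefore has exact order

$$\exp\left\{K\left(\frac{\log N}{A}-\frac1h\right)\right\}.$$

Thus (4) implies (3). The converse is part of Theorem 2. Q.E.D.
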